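# Cheapest strategies and non-concave preferences in the decumulation phase with uncertain lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a retiree who draws a fixed income from a fund invested in a Black and Scholes market and must reach the annuitization date with a guaranteed capital. Borrowing is allowed. Her preferences concern the distribution of the fund, valued at a common date, at the earlier of death and annuitization. The time of death is independent of the market and has a bounded density, and she survives until annuitization with positive probability.

With a fixed horizon, preferences over distributions are handled by Dybvig's cost-efficiency theorem. We prove its counterpart for this random horizon. If a distribution is bounded below and can be stochastically dominated at finite cost, exactly one strategy does so at least cost. This strategy is in feedback form and never sells short. Unless it is riskless, it maximizes an expected utility. As a consequence, every monotone and upper semicontinuous preference over distributions admits an optimal feedback strategy, and randomization cannot improve on it.

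These results rest on the solution of the control problem with a nondecreasing running utility of wealth that may be neither concave nor continuous. Under boundedness, growth and satiation conditions, we prove existence and uniqueness of the optimal strategy and express it through a semilinear dual equation. Without monotonicity, existence can fail even for a continuous running utility.

**J.E.L. classification:** C61, D81, G11.

**A.M.S. classification:** 91G10, 93E20, 60H10.

**Keywords:** decumulation phase, random horizon, cost-efficiency, non-concave utility, dual equation, pathwise uniqueness.

## 1 Introduction

A member of a defined contribution pension scheme who postpones annuitization keeps her fund invested while she lives on it. If she survives, the fund buys an annuity. If she dies first, it passes to her heirs. Her strategy therefore determines the distribution of a sum of money paid at a date she does not know. She would like to know which distributions she can afford and how to obtain the one she prefers.

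[Di Giacinto, Federico, Gozzi & Vigna, 2010] study this phase with a guaranteed final capital and a quadratic loss. Their loss includes a running cost on wealth, which makes the dual of the Hamilton-Jacobi-Bellman (HJB) equation semilinear. They prove regularity of the value function, and they find the optimal strategy when the running cost is absent. An independent random horizon produces a running term of the same kind. For concave utilities, such problems are treated in [Bouchard & Pham, 2004], [Blanchet-Scalliet, El Karoui, Jeanblanc & Martellini, 2008] and [Federico, Gassiat & Gozzi, 2015].

When the horizon is fixed, concavity is not needed. By [Dybvig, 1988], each distribution has a unique cheapest payoff, which is decreasing in the state price density. This fact underlies the quantile method for rank-dependent and prospect theory preferences ([Jin & Zhou, 2008], [He & Zhou, 2011]). It also allows such choices to be rationalized by expected utility ([Bernard, Chen & Vanduffel, 2015]). A non-concave utility can simply be replaced by its concave envelope ([Reichlin, 2013]).

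These tools are lost when the horizon is random, because the values of the fund at different dates cannot be chosen separately. For a horizon with finitely many values, [Dehm, Nguyen & Stadje, 2020] show that concavification fails, and give optimality conditions and a recursive procedure. Particular discontinuous criteria with an exponential lifetime are solved explicitly in [Bayraktar & Young, 2010] and [Bayraktar & Young, 2016]. [Bernard & Sturm, 2022] extend cost-efficiency to incomplete markets for preferences that favour diversification. Compactness arguments such as those of [Chau & Rásonyi, 2017] cover behavioural criteria, but yield randomized strategies. We know of no general result giving an ordinary optimal strategy for a non-concave utility and a continuously distributed lifetime, and of no version of Dybvig's theorem in that setting.

We solve three problems in the model of [Di Giacinto, Federico, Gozzi & Vigna, 2010].

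1. *Expected utility* (Theorems 3.4 and 4.6). Let the running and final utilities be nondecreasing and right-continuous, and satisfy the boundedness, growth and satiation conditions of Subsection 2.3. For initial wealth between the safety level and the satiation level there is a unique optimal strategy, and we give it in feedback form.
2. *Cheapest strategies* (Theorem 5.3). Let the lifetime be independent of the market, have a bounded density, and exceed the annuitization date with positive probability. A distribution bounded below can be dominated at finite cost exactly when its fixed-horizon Dybvig price is finite. In that case the cheapest strategy is unique and in feedback form, and its cost is given by a duality formula.
3. *General preferences* (Theorem 5.4). For the same lifetimes, every monotone upper semicontinuous preference over distributions has an optimal feedback strategy.

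Our method is to allow arbitrary randomization first, and then to prove that an optimal investor does not use it. Two facts are decisive. Since the running utility is monotone, the marginal value of wealth divided by the state price density is a monotone process. Since the running utility enters the dual equation as a locally bounded source, wealth is a log-Lipschitz function of its marginal value. If two optimal wealth processes differed, the oscillations of their difference would force one of these monotone processes to have infinite variation.

Several ingredients are borrowed. For concave utilities the dual equation appears in [Di Giacinto, Federico, Gozzi & Vigna, 2010] and [Federico, Gassiat & Gozzi, 2015]. The optimization of a non-convex running payoff over martingales, which corresponds to a zero risk premium, is studied in [Cardaliaguet & Rainer, 2009]. Proving uniqueness through the local time of a difference follows [Le Gall, 1983], and the passage to strong solutions follows [Yamada & Watanabe, 1971].

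Section 2 presents the model. Section 3 studies the value function of the expected utility problem, and Section 4, which is the core of the paper, constructs its optimal strategy. Section 5 solves the other two problems. Section 6 concludes.

## 2 The model

### 2.1 The financial market and three problems

The market has a riskless rate $r\ge0$ and a risky asset with volatility $\sigma>0$ and Sharpe ratio $\beta>0$, driven by a Brownian motion $B$. The retiree withdraws at rate $b_0\ge0$ until the annuitization date $T$, and holds the amount $\pi$ in the risky asset. Her fund evolves as
$$dX(t)=[rX(t)+\sigma\beta\pi(t)-b_0]\,dt+\sigma\pi(t)\,dB(t),$$
and must satisfy $X(T)\ge S$. Define the *cushion* $Z$ by
$$e^{r(T-t)}X(t)=S+\Lambda(t)+Z(t),\qquad \Lambda(t):=b_0\int_t^Te^{r(T-s)}ds .$$
With $\theta(t):=\sigma e^{r(T-t)}\pi(t)$, the state equation becomes
$$dZ(t)=\theta(t)\,[\beta\,dt+dB(t)],\qquad Z(0)=z. \tag{1}$$

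A strategy $\theta$ is *admissible* if it is progressively measurable for the augmented filtration of $B$, $\int_0^T\theta^2dt<\infty$ a.s., and $Z\ge0$. For square integrable strategies, the last condition is equivalent to $X(T)\ge S$.

A *feedback strategy* is an admissible strategy such that $\theta(t)=G(t,Z(t))$, $dt\otimes P$-a.e., for some Borel $G\ge0$. Such a strategy never sells short, and its cushion is a strong solution of the closed loop equation.

Let $\tau$ be the minimum of $T$ and the time of death.

**Assumption 2.1.** *The time $\tau$ is independent of the market and of any randomization. Its law is $\rho(t)dt+p\,\delta_T$ on $[0,T]$, where $\rho$ is bounded and $p>0$.*

We denote by $\nu_Z$ the law of $e^{r(T-\tau)}X(\tau)$, the fund at time $\tau$ valued at date $T$. Thus
$$\int h\,d\nu_Z=\mathbb E\Big[\int_0^T\rho(t)\,h(S+\Lambda(t)+Z(t))\,dt+p\,h(S+Z(T))\Big]. \tag{2}$$
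We write $\nu\succeq\mu$ if $\nu[a,\infty)\ge\mu[a,\infty)$ for every $a$. The three problems are the following.

**(P1)** Given $z$, maximize $\mathbb E\big[\int_0^Tu(t,Z(t))\,dt+U(Z(T))\big]$.

**(P2)** Given a law $\mu$ whose support has minimum $S$, minimize $z$ subject to $\nu_Z\succeq\mu$.

**(P3)** Given $z$ and a functional $\mathcal P$ on laws, maximize $\mathcal P(\nu_Z)$.

In (P2) the guarantee is dictated by $\mu$: since $p>0$, dominance forces $X(T)\ge\min\operatorname{supp}\mu$.

### 2.2 Relaxed states

**Definition 2.2.** *A relaxed state on $[s,t]\subset[0,T]$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ of that filtration with $B(s)=0$, and a nonnegative càdlàg $Q$-supermartingale $Z$. Here*
$$\xi(\cdot):=\exp\big(-\beta B(\cdot)-\tfrac12\beta^2(\cdot-s)\big),\qquad dQ:=\xi(t)\,dP .$$
*Its cost is $\operatorname{cost}(Z):=\mathbb E Z(s)$.*

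The cushion of an admissible strategy is a relaxed state, and we call it *ordinary*. A general relaxed state may also enter fair lotteries at any time, including the first and the last, and may discard money. We identify two relaxed states if the pairs $(B,Z)$ have the same law.

We solve (P1)–(P3) over relaxed states and show that the solutions are ordinary. This also covers several risky assets with constant coefficients and a nonzero market price of risk. Indeed, if $B$ is the Brownian motion in the direction of that vector and $\beta$ is its norm, every cushion in such a market is a relaxed state.

**Lemma 2.3.** *Let $Z^n$ be relaxed states on $[0,T]$ with $\limsup\operatorname{cost}(Z^n)\le z$. There are a subsequence and a relaxed state $Z$ with $\operatorname{cost}(Z)\le z$ such that $Z^n(t)\to Z(t)$ in law, for $t=T$ and for a.e. $t$. In particular, $\mathcal K_z:=\{\nu_Z:\operatorname{cost}(Z)\le z\}$ is weakly compact. It is also convex.*

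**Proof.** See the Appendix. □

We write $\xi_h$ for a variable distributed as $\xi$ after a time $h$. The Cauchy-Schwarz inequality gives, for every event $A$,
$$P(A)^2\le e^{\beta^2T}Q(A),\qquad Q(A)^2\le e^{\beta^2T}P(A). \tag{3}$$

Suppose that $\Theta\ge0$ and $\mathbb E\,\Theta(y'\xi_k)<\infty$ for some $y',k>0$. Comparing Gaussian densities shows that $\mathbb E\,\Theta(y\xi_h)<\infty$ for all $y>0$ and $0<h<k$. It also shows that, for each $\varepsilon>0$,
$$\mathbb E\big[\Theta(y\xi_h);\,|\log\xi_h|>\varepsilon\big]=o(h)\quad\text{as }h\downarrow0,\text{ locally uniformly in }y>0. \tag{4}$$

### 2.3 The utility functions

The next assumption is in force throughout Sections 3 and 4, except in Proposition 4.7.

**Assumption 2.4.** *The functions $u:[0,T]\times[0,\infty)\to[-\infty,\infty)$ and $U:[0,\infty)\to[-\infty,\infty)$ are Borel and satisfy the following.*

*(i) $u(t,\cdot)$ and $U$ are nondecreasing and right-continuous. $U$ is finite and nonconstant on $(0,\infty)$. The function $u$ is bounded on $[0,T]\times K$ for each compact $K\subset[0,\infty)$ on which $U$ is finite.*

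*(ii) $u(t,\cdot)$ is constant on $[F,\infty)$, where $F:=\inf\{z:U(z)=\sup U\}\in(0,\infty]$ is the satiation level.*

*(iii) The convex function $\psi(y):=\sup_{t,z}\{\max(u(t,z),U(z),0)-zy\}$ satisfies $\mathbb E\,\psi(y_1\xi_T)<\infty$ for some $y_1>0$.*

Condition (ii) is void if $U$ has no maximum. For existence in (P1) we will also require
$$\mathbb E\,\psi(y\xi_T)<\infty\quad\text{for every }y>0. \tag{5}$$
This holds if $u,U\le C(1+z^\alpha)$ with $0<\alpha<1$. The one-sided quadratic losses of [Di Giacinto, Federico, Gozzi & Vigna, 2010], taken with a minus sign, satisfy all these conditions.

For every relaxed state and every $y>0$ we have
$$u(t,Z(t))^+\le\psi(y\xi(t))+y\xi(t)Z(t), \tag{6}$$
and likewise for $U$. By Jensen's inequality, $\mathbb E\,\psi(y\xi_h)$ is nondecreasing in $h$. Hence
$$\mathbb E\,u(t,Z(t))^++\mathbb E\,U(Z(T))^+\le C(1+\operatorname{cost}(Z)). \tag{7}$$

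## 3 Dynamic Programming for (P1)

### 3.1 Properties of the value function

For a relaxed state on $[t,T]$, set $J(Z):=\mathbb E[\int_t^Tu(s,Z(s))ds+U(Z(T))]$. For $z,y>0$ define
$$V(t,z):=\sup\{J(Z):\operatorname{cost}(Z)\le z\},\qquad W(t,y):=\sup_{z>0}\{V(t,z)-zy\},$$
and put $V(t,0):=V(t,0+)$.

The function $V(t,\cdot)$ is finite on $(0,\infty)$, nondecreasing, and constant on $[F,\infty)$. It is concave, because two relaxed states can be mixed by an initial coin toss. We denote its right derivative by $v(t,\cdot)$. We will often use the duality gap
$$\Delta(t,y,z):=W(t,y)+zy-V(t,z)\ge0 .$$

**Proposition 3.1 (Dynamic Programming Principle).** *Let $s\le t$. For relaxed states on $[t,T]$ and on $[s,t]$ respectively,*
$$\mathbb E\Big[\int_t^Tu(t',Z(t'))dt'+U(Z(T))\,\Big|\,\mathcal F_t\Big]\le V(t,Z(t)), \tag{8}$$
$$\mathbb E\Big[\int_s^tu(t',Z(t'))dt'+V(t,Z(t))\,\Big|\,\mathcal F_s\Big]\le V(s,Z(s)). \tag{9}$$
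*For $z>0$, $V(s,z)$ is the supremum of the expectation of the left side of (9) over relaxed states of cost at most $z$.*

**Proof.** Fix $\delta>0$ and follow $Z+\delta$ on $[s,t)$. On the event $\{(k-1)\delta\le Z(t)<k\delta\}$, continue with an independent relaxed state that is $\delta$-optimal for $V(t,k\delta)$. On the product space, this defines a relaxed state of cost at most $\operatorname{cost}(Z)+\delta$. Letting $\delta\downarrow0$, we see that the expectation of the left side of (9) is at most $V(s,\operatorname{cost}(Z))$. The analogous statement for (8) is the definition of $V$.

A relaxed state remains one after conditioning on an event of its initial $\sigma$-algebra. Moreover, at each time $V$ is the infimum of countably many affine functions of $z$. Applying the unconditional bounds on each such event, and to each such affine function, gives (8) and (9). The last claim follows from these two inequalities. □

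**Proposition 3.2.** *If $t<T$ and $0<z<F$, then $v(t,z)>0$. Moreover, for each $t_1<T$, $v(t,z)\to\infty$ as $z\downarrow0$, uniformly in $t\in[0,t_1]$.*

**Proof.** Take $z<a<F$ and $b$ such that $d:=U(b)-U(a)>0$. Let $\operatorname{cost}(Z)\le z$ and $A\subset\{Z(T)\le a\}$. Adding $b\,Q(A|\mathcal F_\cdot)$ to $Z$ gives
$$J(Z)+d\,P(A)\le V(t,z)+v(t,z)\,b\,Q(A).$$
Now let $Z$ run along a maximizing sequence.

For $A=\{Z(T)\le a\}$ we have $Q(A)\ge1-z/a$. By (3), $P(A)$ is bounded away from $0$, so $v(t,z)>0$.

Next take $A=\{Z(T)\le a,\ \xi(T)\le\varepsilon\}$. Then $Q(A)\le\varepsilon P(A)$ and
$$P(A)\ge P(\xi_{T-t}\le\varepsilon)-\big(e^{\beta^2T}z/a\big)^{1/2}.$$
For small $z$ this is bounded away from $0$, uniformly in $t\le t_1$. For such $z$ we get $v(t,z)\ge d/(b\varepsilon)$. □

### 3.2 The dual equation

Let $\mathcal O:=(0,T)\times(0,\infty)$. By (6), for $t\ge t_0>0$,
$$-C-y\le W(t,y)\le(1+T)\,\mathbb E\,\psi\big(y\xi_{T-t_0}/(1+T)\big).$$
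So $W$ is locally bounded on $\mathcal O$. Also, for $t\ge t_0$, the functions $|W(t,\cdot)|$ are dominated by a single $\Theta$ to which (4) applies.

For $(t,y)\in\mathcal O$, let $g(t,y)$ be the smallest maximizer of $V(t,z)-zy$. It exists because $W(t,y/2)<\infty$. It is nonincreasing in $y$, at most $F$, and at most $2[W(t,y/2)-W(t,y)]/y$. By Proposition 3.2,
$$\inf\{g(t,y):0<t\le t_1,\ 0<y\le K\}>0\qquad\text{for all }t_1<T,\ K<\infty. \tag{10}$$

**Lemma 3.3.** *For $0\le s<s+h<T$ and $y,\delta>0$,*
$$W(s,y)\ge\mathbb E\,W(s+h,y\xi_h)+\int_s^{s+h}u(t,\delta)\,dt-\delta y\,\mathbb E\big[\xi_h;\,g(s+h,y\xi_h)<\delta\big]. \tag{11}$$

**Proof.** Write $g$ for $g(s+h,y\xi(s+h))$. For $K>\delta$, let $Z\ge\delta$ be the $Q$-martingale with final value $(g\vee\delta)\wedge K$. By (9),
$$W(s,y)\ge\int_s^{s+h}u(t,\delta)\,dt+\mathbb E\big[V(s+h,Z(s+h))-y\xi(s+h)Z(s+h)\big].$$
By concavity, the variable in brackets increases with $K$. Its limit is at least $W(s+h,y\xi(s+h))-\delta y\xi(s+h)\mathbf 1_{\{g<\delta\}}$. The claim follows by monotone convergence. □

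**Theorem 3.4.** *The function $W$ is continuous on $\mathcal O$, and $W_t,W_{yy}\in L^q_{loc}(\mathcal O)$ for every $q<\infty$. We have $g=-W_y$. This function is locally Hölder continuous and satisfies, on each compact subset of $\mathcal O$,*
$$|g(t,y)-g(t,y')|\le C\,|y-y'|\,\big(1+\big|\log|y-y'|\big|\big). \tag{12}$$
*The function $f:=-W_t-\frac12\beta^2y^2W_{yy}$ satisfies*
$$u(t,g(t,y)-)\le f(t,y)\le u(t,g(t,y))\quad\text{a.e. on }\mathcal O. \tag{13}$$
*In particular, if $u(t,\cdot)$ is continuous, then $W_t+\frac12\beta^2y^2W_{yy}+u(t,-W_y)=0$ a.e.*

**Proof.** *Step 1: $f$ is locally bounded.* Set $D_h(s,y):=W(s,y)-\mathbb E\,W(s+h,y\xi_h)$. By (10), (11) and (4), $D_h\ge-Ch$ locally uniformly.

Let $z=g(s,y)$, and let $Z$ be $h^2$-optimal on $[s,s+h]$ in the last claim of Proposition 3.1. Since $\mathbb E^QZ(s+h)\le z$,
$$D_h(s,y)+\mathbb E\,\Delta\big(s+h,y\xi(s+h),Z(s+h)\big)\le\mathbb E\int_s^{s+h}u(t,Z(t))\,dt+h^2. \tag{14}$$
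Together with (7), this gives $|D_h|\le Ch$ locally uniformly.

Being convex and locally bounded, $W$ is locally Lipschitz in $y$. By (4), $\mathbb E\,W(s+h,y\xi_h)-W(s+h,y)=O(\sqrt h)$ locally uniformly. Hence $W$ is continuous. Estimate (4) also allows us to cut off $W$ outside a neighbourhood of the support of a test function, so $D_h/h\to f$ in the sense of distributions. Thus $f\in L^\infty_{loc}(\mathcal O)$.

*Step 2: regularity.* In the variable $\log y+\beta^2t/2$, the operator defining $f$ is a backward heat operator. Locally, $W$ is therefore a smooth function plus the heat potential of a bounded function. The $L^q$ and Hölder statements are standard properties of such potentials.

The heat kernel $\phi_s$ satisfies
$$\|\phi_s'(\cdot+\delta)-\phi_s'\|_{L^1}\le C\min(s^{-1/2},\delta/s).$$
Integrating in $s$ gives (12) for $-W_y$. Since $W(t,\cdot)$ is differentiable, the maximizer in its definition is unique and equals $-W_y$.

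For every $y'>0$ we have $\Delta(t,y,z)\ge\int_{y'}^{y}(z-g(t,w))\,dw$. Choose $y'$ close to $y$, on the appropriate side. It follows that for each compact $K\subset\mathcal O$ and each $\varepsilon>0$,
$$\inf\{\Delta(t,y,z):(t,y)\in K,\ |z-g(t,y)|\ge\varepsilon\}>0. \tag{15}$$

*Step 3: proof of (13).* By (11) and (4), $f\ge u(t,\delta)$ a.e. on the open set $\{g>\delta\}$. Taking all rational $\delta$ gives the lower bound.

For the upper bound, fix $(s,y)$ and let $h\downarrow0$ in (14). The expected gap is $O(h)$, so $Z(s+h)\to z$ in probability by (15). The supermartingale property gives
$$\mathbb E^Q(z-Z(t))^+\le\mathbb E^Q(z-Z(s+h))^+,\qquad \mathbb E^QZ(t)\le z .$$
Therefore $\sup_t\mathbb E^Q|Z(t)-z|\to0$. For $K>z$, (6) yields
$$u(t,Z(t))-u(t,K)\le\big[C+\psi(y_1\xi(t))+y_1\xi(t)Z(t)\big]\mathbf 1_{\{Z(t)>K\}} .$$
The expectation of the right side tends to $0$ uniformly in $t$, because the submartingale $\psi(y_1\xi)$ is uniformly integrable. By (14) and Fatou's lemma, $f\le u(t,K)$ a.e. on $\{g<K\}$. We conclude by taking all rational $K$ and using right-continuity. □

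By uniqueness of the maximizer,
$$g(t,v(t,z))=z\qquad\text{for }0<t<T,\ 0<z<F. \tag{16}$$
Moreover, $V$ is continuous on $\mathcal O$. Upper semicontinuity follows from $V=\inf_y(W+zy)$. Lower semicontinuity follows from monotonicity in $z$, from (16), and from the continuity of $V(t,g(t,y))=W+yg$.

**Corollary 3.5.** *If $u$ is locally Lipschitz on $\mathcal O$, then $V\in C^{1,2}((0,T)\times(0,F))$. On this set $V_z>0>V_{zz}$ and*
$$V_t+u(t,z)-\frac{\beta^2V_z^2}{2V_{zz}}=0 .$$

**Proof.** Here $f=u(t,g)$ is locally Hölder continuous, so $W\in C^{1,2}(\mathcal O)$. With $\Gamma:=W_{yy}\ge0$ we have $f_y=-b\,\Gamma$ for some locally bounded $b$. Hence $\Gamma_y\in L^q_{loc}$, and $\Gamma$ is a weak solution of
$$\Gamma_t+\big(\tfrac12\beta^2y^2\Gamma_y+(\beta^2y-b)\Gamma\big)_y=0 .$$
By the Harnack inequality for nonnegative weak solutions ([Aronson & Serrin, 1967]), a zero of $\Gamma$ would force $\Gamma\equiv0$ at all later times. This contradicts (16). So $\Gamma>0$, and the claims follow by inverting the Legendre transform. □

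**Remark 3.6.** By (13), (16) and right-continuity, $V$ determines $u(t,\cdot)$ on $(0,F)$ for a.e. $t$. So replacing $u(t,\cdot)$ by its concave envelope changes the value function, unless $u(t,\cdot)$ is already concave on $(0,F)$ for a.e. $t$.

## 4 The optimal strategy for (P1)

Fix $z\in(0,F)$ and put $y_0:=v(0,z)>0$. In Subsections 4.1 and 4.2, $Z$ is any relaxed state on $[0,T]$ with $\operatorname{cost}(Z)\le z$ and $J(Z)=V(0,z)$.

By Proposition 3.1,
$$N(t):=\int_0^tu(s,Z(s))\,ds+V(t,Z(t))=\mathbb E\Big[\int_0^Tu(s,Z(s))\,ds+U(Z(T))\,\Big|\,\mathcal F_t\Big]. \tag{17}$$
Indeed, the left side dominates the right side and its expectation is no larger.

Since $W(0,y_0)=V(0,z)-y_0z$, taking $t=0$ gives $\mathbb E\,\Delta(0,y_0,Z(0))=y_0(\mathbb EZ(0)-z)\le0$. Hence $\mathbb EZ(0)=z$ and $v(0,Z(0))\le y_0$.

### 4.1 The marginal value of wealth

Let $Y(t):=v(t,Z(t))$, with $v(t,0):=\infty$.

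**Lemma 4.1.** *For $0\le s<t<T$, we have $Y(t)/\xi(t)\le Y(s)/\xi(s)\le y_0$ a.s.*

**Proof.** Let $A\in\mathcal F_t$ and $\varepsilon>0$, and apply (9) to $Z+\varepsilon Q(A|\mathcal F_\cdot)$. Its running utility is at least that of $Z$. Subtracting the martingale identity for $N$, we get
$$\mathbb E\big[V(t,Z(t)+\varepsilon\mathbf 1_A)-V(t,Z(t))\,\big|\,\mathcal F_s\big]\le\varepsilon\,Y(s)\,Q(A|\mathcal F_s).$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. By monotone convergence,
$$\mathbb E[Y(t)\mathbf 1_A|\mathcal F_s]\le\mathbb E\big[Y(s)\xi(t)\xi(s)^{-1}\mathbf 1_A\,\big|\,\mathcal F_s\big].$$
The choice $A=\{Y(t)/\xi(t)>Y(s)/\xi(s)\}$ shows that this event is null. Finally, $Y(0)\le y_0$. □

For $t\in[0,T)$, let $\eta(t)$ be the limit of $Y(t')/\xi(t')$ as $t'\downarrow t$ along the rationals. The process $\eta$ is adapted, right-continuous and nonincreasing, with values in $[0,y_0]$. For all but countably many $t$, we have $Y(t)=\eta(t)\xi(t)$ a.s.

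Put $\zeta:=\inf\{t:\eta(t)=0\}\wedge T$. By (16), Proposition 3.2 and right-continuity, almost surely
$$Z(t)=g(t,\eta(t)\xi(t))\ \text{ for }0<t<\zeta,\qquad Z(t)\ge F\ \text{ for }\zeta\le t<T. \tag{18}$$

**Lemma 4.2.** *For a.e. $t$, the law of $Y(t)$ is absolutely continuous on $(0,\infty)$. Consequently, $Z(t)$ is a continuity point of $u(t,\cdot)$, $dt\otimes P$-a.e. on $\{t<\zeta\}$.*

**Proof.** We use the device of [Fournier & Printems, 2010]. For $K\in\mathbb N$, let $a_K:=\log(y_0/\eta)\wedge K$. For a.e. $t$, all the nondecreasing functions $\mathbb E\,a_K(\cdot)$ are differentiable at $t$. For such $t$ and small $h$, replacing $a_K(t)$ by $a_K(t-h)$ gives
$$\big|\mathbb E\,e^{ik(\beta B(t)+a_K(t))}\big|\le e^{-\beta^2k^2h/2}+C|k|h .$$
The choice $h=|k|^{-7/4}$ shows that this characteristic function is square integrable. So $\beta B(t)+a_K(t)$ has a density for every $K$, which proves the first claim.

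For a.e. $t$ we have $0<Y(t)<\infty$, and so $0<Z(t)<F$, a.s. on $\{t<\zeta\}$. The event $\{Z(t)=x\}$ implies $Y(t)=v(t,x)$, so it is null for every $x\in(0,F)$. The second claim follows because $u(t,\cdot)$ has at most countably many jumps. □

### 4.2 Continuity of optimal states

We exclude jumps at time $0$, on $(0,T)$, and at time $T$, in this order.

**Lemma 4.3.** *$Z(0)=z$ a.s.*

**Proof.** Otherwise both $\{Z(0)<z\}$ and $\{Z(0)>z\}$ have positive probability. Put $v_t:=v(t,z)$. On $\{Z(t)<z\}$ we have $v_t\le Y(t)\le y_0\xi(t)$. Since $Z$ is right-continuous and $B$ is independent of $Z(0)$, it follows that $P(v_t\le y_0\xi(t))\to1$ as $t\downarrow0$. Hence $(y_0-v_t)/\sqrt t\to+\infty$.

By concavity,
$$\Delta(t,y_0\xi(t),Z(t))\ge(Z(t)-z)^+\,(y_0\xi(t)-v_t)^+ .$$
Divided by $\sqrt t$, the right side tends to infinity in probability on $\{Z(0)>z\}$. However, (17), (7), (10) and (11) give
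$$\mathbb E\,\Delta(t,y_0\xi(t),Z(t))\le\mathbb E\,W(t,y_0\xi_t)-W(0,y_0)+\mathbb E\int_0^tu(s,Z(s))\,ds\le Ct,$$
a contradiction. □

Define the stopping times
$$\zeta_n:=\inf\{t:\eta(t)\le1/n\ \text{ or }\ |B(t)|\ge n\}\wedge(T-1/n),\qquad n>1/T.$$
They increase to $\zeta$.

**Lemma 4.4.** *Each $Z(\cdot\wedge\zeta_n)$ is a $Q$-martingale. On $[0,T)$, the process $Z$ is continuous and at most $F$, and it equals $F$ from time $\zeta$ onwards.*

**Proof.** *Step 1: an identity for the gap.* Fix $n$ and a partition $0<t_0<\dots<t_m=T-1/n$. On $A_i:=\{t_i<\zeta_n\}$, put $\eta_i:=\eta(t_i)$ and $s_i:=t_{i+1}\wedge\zeta_n$. For $t\in[t_i,s_i]$, the point $(t,\eta_i\xi(t))$ stays in a compact subset of $\mathcal O$ that depends only on $n$ and $t_0$.

By Theorem 3.4, we may apply to $W(t,\eta_i\xi(t))$ Itô's formula for functions with generalized derivatives ([Krylov, 1980], Section 2.10). We may also apply optional sampling to $N$, which is right-continuous on $(0,T)$. By (18), the gap vanishes at time $t_i$. Therefore
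$$\mathbb E\big[\Delta(s_i,\eta_i\xi(s_i),Z(s_i));A_i\big]+\mathbb E^Q\big[\eta_i(Z(t_i)-Z(s_i));A_i\big]=\mathbb E\Big[\int_{t_i}^{s_i}\big(u(t,Z(t))-f(t,\eta_i\xi(t))\big)dt;A_i\Big]. \tag{19}$$
Both terms on the left are nonnegative.

For $t>t_i$, the variable $\eta_i\xi(t)$ has a density on $A_i$. So, by (13), the integrand on the right is a.e. at most
$$u(t,Z(t))-u\big(t,g(t,\eta_i\xi(t))-\big).$$
This expression is uniformly bounded. By (18) and Lemma 4.2, it tends to $0$ a.e. as the mesh tends to $0$ with $t_0$ fixed. Hence the sum over $i$ of each term on the left of (19) tends to $0$.

*Step 2: before $\zeta_n$.* We have $\eta_i>1/n$ on $A_i$. Conditioning the second term of (19) on $\mathcal F_{t_i}$ and summing gives $\mathbb E^QZ(t_0\wedge\zeta_n)=\mathbb E^QZ(\zeta_n)$. Letting $t_0\downarrow0$ proves the martingale property.

Suppose that $Z$ jumps at some $t\in(t_0,\zeta_n]$, and choose $i$ with $t_i<t\le t_{i+1}$. As the mesh tends to $0$, we have $Z(s_i)\to Z(t)$ and $g(s_i,\eta_i\xi(s_i))\to Z(t-)$. By (15), the sum of the gaps then has a positive lower limit. By Fatou's lemma this has probability zero. So $Z$ is continuous on $[0,\zeta_n]$, and $Z\le F$ there by (18).

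*Step 3: after $\zeta$.* Let $\bar Z:=\lim Z(\zeta_n)\le F$ and $\mathcal G:=\bigvee_n\mathcal F_{\zeta_n}$. For $t<T$ we have $\mathbb E^Q[Z(t\vee\zeta)|\mathcal G]\le\bar Z$. On the $\mathcal G$-measurable event $\{\zeta<T\}$, (18) gives $Z(t\vee\zeta)\ge F$. Hence $Z(t\vee\zeta)=\bar Z=F$ on that event. □

**Proposition 4.5.** *$Z$ is a continuous $Q$-local martingale on $[0,T]$, and $Z\le F$.*

**Proof.** Put $L:=Z(T-)\le F$. It suffices to show that $Z(T)=L$. Indeed, $Z$ is then continuous, and the increasing part of its Doob-Meyer decomposition is continuous, null up to each $\zeta_n$, and constant after $\zeta$.

*Step 1: the value function near $T$.* Let $\hat U$ be the concave envelope of $U$, and let $\tilde U(y):=\sup_x\{U(x)-xy\}$. The function $U$ is upper semicontinuous and has sublinear growth. So each $x>0$ is the mean of a lottery with expected utility $\hat U(x)$, whose outcomes are the nearest points on either side of $x$ at which $U=\hat U$. Holding the outcome until $T$ and using Assumption 2.4-(i), we get
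$$V(t,x)\ge\hat U(x)-C(T-t),\quad\text{locally uniformly in }x>0. \tag{20}$$
For fixed $m>0$, (7), (4) and the local Lipschitz continuity of $\tilde U$ give, for $t$ near $T$,
$$V(t,x)\le C(1+x)(T-t)+\mathbb E\,\tilde U(m\xi_{T-t})+mx\le\tilde U(m)+mx+C'(1+x)\sqrt{T-t}. \tag{21}$$

*Step 2: $L$ avoids the affine pieces of $\hat U$.* Let $I$ be an open interval on which $\hat U$ is affine with slope $m>0$. Then $\hat U(x)=\tilde U(m)+mx$ on $I$. By (20), (21) and concavity, the supergradients of $V(t,\cdot)$ are $m+O(\sqrt{T-t})$, locally uniformly on $I$.

On $\{L\in I\}$ we have $\zeta=T$, and (18) gives $\eta(t)\xi(t)=m+O(\sqrt{T-t})$. Since $\eta$ is nonincreasing,
$$m\,\xi(t)/\xi(T)=\eta(T-)\xi(t)\le\eta(t)\xi(t)\le m+O(\sqrt{T-t}).$$
This contradicts the law of the iterated logarithm for $B(T)-B(t)$. So $P(L\in I)=0$. There are at most countably many maximal intervals of this kind.

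*Step 3: conclusion.* Since $\xi(T)$ is $\mathcal F_{T-}$-measurable, $\mathbb E[Z(T)|\mathcal F_{T-}]\le L$. This settles the event $\{L=0\}$.

On $\{L>0\}$, letting $t\uparrow T$ in (17) and using (20) gives $\mathbb E[\hat U(Z(T))|\mathcal F_{T-}]\ge\hat U(L)$. Let $m$ be the right derivative of $\hat U$ at $L$. It follows that $Z(T)$ lies in the interval
$$\{x:\hat U(x)=\hat U(L)+m(x-L)\},$$
and that its conditional mean is $L$ when $m>0$. If $m>0$, Step 2 shows that $L$ is an endpoint of this interval, so $Z(T)=L$. If $m=0$, the interval is $[F,\infty)$ and $L=F$, so again $Z(T)=L$. □

### 4.3 Uniqueness and the optimal feedback strategy

Fix a nonnegative Borel version of $W_{yy}$ and define
$$G(t,x):=\begin{cases}\beta\,v(t,x)\,W_{yy}(t,v(t,x)),&0<t<T,\ 0<x<F,\\ 0,&\text{otherwise.}\end{cases} \tag{22}$$
In the setting of Corollary 3.5, the first line equals $-\beta V_z/V_{zz}$.

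**Theorem 4.6.** *Let Assumption 2.4 hold and let $0<z<F$.*

*(1) There is at most one optimal relaxed state for (P1). If it exists, it is ordinary, and its strategy is the feedback strategy $\theta(t)=G(t,Z(t))$.*

*(2) If (5) holds, it exists. In particular, (P1) has a unique optimal admissible strategy, and its value is $V(0,z)$.*

**Proof.** *Step 1: pathwise uniqueness.* Let $Z^1,Z^2$ be optimal relaxed states with the same filtered space and the same $B$. Put
$$M:=Z^1-Z^2,\qquad D:=\eta^2-\eta^1,\qquad \vartheta:=\zeta^1_n\wedge\zeta^2_n .$$
The total variation of $D$ is at most $2y_0$. The process $M$ is a continuous $Q$-local martingale with $M(0)=0$. So $M=w(\langle M\rangle)$ for a Brownian motion $w$, possibly on an extended space.

Let $\ell$ be the local time of $w$ at $0$. It is continuous, null at time $0$, and positive at all positive times. By Lévy's crossing theorem ([Mörters & Peres, 2010], Theorem 6.1), almost surely, $2^{-k}$ times the number of upcrossings of $[-2^{-k},2^{-k}]$ by $w$ up to any time converges to a fixed positive multiple of $\ell$ at that time.

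Consider a path with $\langle M\rangle(\vartheta)>0$. Choose $t_0\in(0,\vartheta)$ with $\ell(\langle M\rangle(t_0))<\ell(\langle M\rangle(\vartheta))$. For some $c_1>0$ and all large $k$, the process $M$ makes at least $c_12^k$ upcrossings of $[-2^{-k},2^{-k}]$ during $[t_0,\vartheta)$.

On this time interval, (18) gives $M=g(t,\eta^1\xi)-g(t,\eta^2\xi)$, with arguments in a compact subset of $\mathcal O$. By the monotonicity of $g$ and by (12), there is $c_2>0$ such that
$$M<0\ \Longrightarrow\ D<0,\qquad\qquad M\ge2^{-k}\ \Longrightarrow\ D\ge d_k:=c_2\,2^{-k}/k .$$
So, for all large $k$, $D$ crosses $[d_{k+1},d_k]$ at least $c_12^k$ times. These intervals have disjoint interiors and lengths at least $d_k/2$. The total variation of $D$ is therefore at least
$$\sum_{k\text{ large}}\frac{c_1c_2}{2k}=\infty,$$
which is impossible.

Thus $Z^1=Z^2$ up to $\vartheta$ and, letting $n\to\infty$, up to $\zeta^1\wedge\zeta^2$. If this time is less than $T$, both processes have reached $F$. Being local martingales bounded by $F$, they stay there. So $Z^1=Z^2$.

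*Step 2: adaptedness.* Take two optimal relaxed states, possibly two copies of the same one. Realize their laws on one space, with a common $B$ and with $Z^1,Z^2$ conditionally independent given $B$.

The conditional expectation, given $B$, of a bounded function of $Z^i|_{[0,s]}$ depends only on $B|_{[0,s]}$. It follows that $B$ is a Brownian motion in the joint filtration. It also follows that $Z^1$ is a $Q$-supermartingale in that filtration: in the defining inequality, a nonnegative factor depending on $Z^2|_{[0,s]}$ may be replaced by its conditional expectation given $B$. The same holds for $Z^2$.

By Step 1, $Z^1=Z^2$. Conditional independence then forces both to be one and the same function of $B$. By the property of conditional expectations just recalled, this function is adapted to the augmented filtration of $B$. The martingale representation theorem under $Q$ now yields an admissible $\theta$ satisfying (1).

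*Step 3: the feedback formula.* After $\zeta$ we have $\theta=0=G(t,Z)$. Put $n_h(t):=(B(t+h)-B(t))/\sqrt h$, a standard normal variable independent of $\mathcal F_t$. Localization, Itô's isometry and the continuity of translations in $L^2$ give
$$h^{-1/2}\big(Z(t+h)-Z(t)\big)-\theta(t)\,n_h(t)\to0\quad\text{in }dt\otimes P\text{-measure}. \tag{23}$$

Let $\gamma(t,x):=g(t,e^x)$. The monotone process $\eta$ is differentiable $dt\otimes P$-a.e. So (12) and (18) give, a.e. on $\{t<\zeta\}$,
$$Z(t+h)=\gamma\big(t+h,\ \log Y(t)-\beta\sqrt h\,n_h(t)-\beta^2h/2\big)+O(h|\log h|).$$
For each fixed $n\in\mathbb R$,
$$h^{-1/2}\big[\gamma(t+h,x-\beta\sqrt h\,n-\beta^2h/2)-\gamma(t,x)\big]\to-\beta n\,\gamma_x(t,x)\quad\text{in }L^2_{loc}.$$
To see this, cut off $W(t,e^x)$ and use Plancherel's theorem, with frequencies $(\omega,k)$ dual to $(t,x)$. The multiplier producing the difference quotient of its $x$-derivative converges pointwise and is bounded by $C(1+|\omega|+k^2)$. Since $W_t,W_{yy}\in L^2_{loc}$, dominated convergence applies.

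By Lemma 4.2 and the independence of $n_h(t)$, (23) therefore also holds on $\{t<\zeta\}$ with $-\beta\gamma_x(t,\log Y(t))$ in place of $\theta(t)$. The two coefficients must agree a.e. Hence $\theta=\beta YW_{yy}(t,Y)=G(t,Z)$ a.e. on $\{t<\zeta\}$. This proves (1).

*Step 4: existence.* Apply Lemma 2.3 to a maximizing sequence $Z^n$. By (5), and by (6) with $y$ arbitrarily small, the variables $u(t,Z^n(t))^+$ and $U(Z^n(T))^+$ are uniformly integrable. The functions $u(t,\cdot)$ and $U$ are upper semicontinuous. Using (7) and Fatou's lemma in $t$, we get $\limsup J(Z^n)\le J(Z)$. So $Z$ is optimal. □

The monotonicity of $u$ cannot be replaced by continuity.

**Proposition 4.7.** *There are $z>0$, a continuous time-independent $u$, and a strictly increasing and strictly concave $U$, with $|u(x)|+|U(x)|\le C\sqrt x$, such that the supremum in (P1) over admissible strategies is not attained.*

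**Proof.** See the Appendix. □

## 5 Solution of (P2) and (P3)

Assumption 2.1 is in force in this section.

### 5.1 The cheapest strategy for a given distribution

Let $\min\operatorname{supp}\mu=S$, and let $\Phi$ be the standard normal distribution function. Define
$$c(\mu):=\inf\{\operatorname{cost}(Z):\nu_Z\succeq\mu\},\qquad k(q):=\Phi\big(\Phi^{-1}(q)-\beta\sqrt T\big),\qquad d(\mu):=\int_S^\infty k(\mu[a,\infty))\,da .$$
The infimum is over relaxed states. The number $d(\mu)$ is Dybvig's price of the cushion for the fixed horizon $T$. It is finite, for instance, if $\mu$ has a finite mean.

**Lemma 5.1.** *We have $c(\mu)<\infty$ if and only if $d(\mu)<\infty$. In this case the infimum is attained. Moreover, for all large $K$ there are ordinary states $Z^K$ with*
$$\nu_{Z^K}[a,\infty)\ge2\mu[a-1,\infty)\ \text{ for }a\ge K,\qquad\lim_{K\to\infty}\operatorname{cost}(Z^K)=0. \tag{24}$$

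**Proof.** By the Neyman-Pearson lemma, $Q(A)\ge k(P(A))$, with equality for the events $\{\xi(T)\le x\}$. Hence, for each $t$,
$$\operatorname{cost}(Z)\ge\int_0^\infty k(P(Z(t)\ge a))\,da .$$
The function $k$ is convex and increasing. Averaging over the law of $\tau$, we see that $\nu_Z\succeq\mu$ implies $\operatorname{cost}(Z)\ge d(\mu)-\Lambda(0)$.

Conversely, let $d(\mu)<\infty$. For large $K$, let $H_K\ge0$ be the nonincreasing function of $\xi(T)$ such that
$$P(S+H_K\ge a)=\tfrac2p\,\mu[(a\vee K)-1,\infty),\qquad a>S .$$
We have $k'(q)=\exp(\beta\sqrt T\,\Phi^{-1}(q)-\beta^2T/2)$, and $\Phi^{-1}(2q/p)-\Phi^{-1}(q)\to0$ as $q\downarrow0$. So $k(2q/p)\le Ck(q)$ for $q\le p/2$. By dominated convergence,
$$\mathbb E^QH_K\le C\int_S^\infty k\big(\mu[(a\vee K)-1,\infty)\big)\,da\to0 .$$
The martingale $Z^K:=\mathbb E^Q[H_K|\mathcal F_\cdot]$ therefore satisfies (24). The state $Z^K+K-S$ is feasible, so $c(\mu)<\infty$. The infimum is attained by Lemma 2.3, because $\succeq$ is preserved under weak limits. □

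The Lagrange multiplier of the dominance constraint is a utility function. We have no control over its shape, which is the reason for the generality of Assumption 2.4. With a nondecreasing right-continuous $\mathcal U:[S,\infty)\to[-\infty,\infty)$ we associate
$$u(t,x):=\rho(t)\,\mathcal U(S+\Lambda(t)+x),\qquad U(x):=p\,\mathcal U(S+x), \tag{25}$$
where $0\cdot(-\infty)=0$. By (2), $J(Z)=\int\mathcal U\,d\nu_Z$.

**Proposition 5.2.** *Suppose that $c:=c(\mu)\in(0,\infty)$. There is a $\mu$-integrable $\mathcal U$ such that the pair (25) satisfies Assumption 2.4, $c<F$, and*
$$\int\mathcal U\,d\nu_Z-\operatorname{cost}(Z)\le\int\mathcal U\,d\mu-c\quad\text{for every relaxed state }Z. \tag{26}$$

**Proof.** *Step 1: approximate multipliers.* Let $0<\varepsilon<c$, and let $\mathcal H$ be the set of continuous nondecreasing functions with values in $[0,1]$. No element of $\mathcal K_{c-\varepsilon}$ dominates $\mu$. So the upper semicontinuous map $\nu\mapsto\inf_{h\in\mathcal H}\int h\,d(\nu-\mu)$ has a negative maximum on this compact convex set. By the minimax theorem, there is a single $h\in\mathcal H$ with $\int h\,d\nu<\int h\,d\mu$ for all $\nu\in\mathcal K_{c-\varepsilon}$.

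The concave function $m(x):=\max_{\nu\in\mathcal K_x}\int h\,d\nu$ satisfies $m(c-\varepsilon)<\int h\,d\mu\le m(c)$. Its right derivative at $c-\varepsilon$ is therefore positive, and we rescale $h$ so that it equals $1$. In terms of the atomless measure $\lambda_\varepsilon:=dh$ on $(S,\infty)$, we obtain, for every $Z$,
$$\int\big(\nu_Z(a,\infty)-\mu[a,\infty)\big)\,\lambda_\varepsilon(da)\le\operatorname{cost}(Z)-c+\varepsilon. \tag{27}$$

*Step 2: bounds.* Let $Z^*$ attain $c$. Testing (27) with $Z^*+K-S$ and with $Z^*+Z^K$ gives
$$\int_{(S,K)}\mu[S,a)\,\lambda_\varepsilon(da)\le K-S+\varepsilon,\qquad\int_{(K,\infty)}\mu(a-1,\infty)\,\lambda_\varepsilon(da)\le\operatorname{cost}(Z^K)+\varepsilon. \tag{28}$$
Since $\mu[S,a)>0$ for $a>S$, the measures $\lambda_\varepsilon$ are uniformly bounded on compact subsets of $(S,\infty)$. Along a sequence $\varepsilon\downarrow0$, they converge vaguely to a measure $\lambda$. By lower semicontinuity of the integrands, $\lambda$ satisfies (28) with $\varepsilon=0$.

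Let $\mathcal U$ be the right-continuous function on $[S,\infty)$ with $d\mathcal U=\lambda$ and $\mathcal U(S+1)=0$. By (28), it is $\mu$-integrable.

*Step 3: passage to the limit.* Fix $Z$ and $\delta>0$, and put $e(a):=\nu_{Z+\delta}(a,\infty)-\mu[a,\infty)$. This function is bounded and lower semicontinuous. It is nonnegative for $a<S+\delta$, and it is at least $-\mu(a-1,\infty)$ everywhere.

Let $\chi_K$ be continuous with values in $[0,1]$, equal to $1$ up to $K$ and to $0$ beyond $K+1$. Vague convergence, (27) and (28) give
$$\int e\chi_K\,d\lambda\le\liminf_\varepsilon\int e\chi_K\,d\lambda_\varepsilon\le\operatorname{cost}(Z)+\delta-c+\operatorname{cost}(Z^K).$$
Since $e^-$ is $\lambda$-integrable, we may let $K\to\infty$. In particular, $\int\mathcal U^+d\nu_Z<\infty$. Using $\nu_{Z+\delta}(a,\infty)\ge\nu_Z[a,\infty)$ and letting $\delta\downarrow0$, we obtain (26).

*Step 4: the remaining properties.* If $\mathcal U$ were constant, $Z\equiv0$ would violate (26). Parts (i) and (ii) of Assumption 2.4 now follow from (25), since $\rho$ is bounded and $0\le\Lambda\le\Lambda(0)$.

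If $F<\infty$, take $Z\equiv F$ in (26). This gives $c\le F-(\sup\mathcal U-\int\mathcal U\,d\mu)$. Hence $c<F$, because $\mu[S,S+F)>0$.

Finally, let $\psi_0(y):=\sup_{x\ge0}\{\mathcal U(S+1+x)-xy\}$. Test (26) with $1+\mathbb E^Q[H|\mathcal F_\cdot]$, where $H\ge0$ is a simple function of $\xi(T)$. This shows that $\mathbb E[p\,\mathcal U(S+1+H)-\xi(T)H]$ is bounded above uniformly in $H$. By monotone convergence, $\mathbb E\,\psi_0(\xi_T/p)<\infty$. With $\kappa:=p\vee\sup\rho$, we have $\psi(y)\le\kappa\psi_0(y/\kappa)+\Lambda(0)y$. So (iii) holds with $y_1=\kappa/p$. □

**Theorem 5.3 (Cheapest strategy).** *Let Assumption 2.1 hold, and let $\mu$ be a law with $\min\operatorname{supp}\mu=S$. Problem (P2) is feasible if and only if $d(\mu)<\infty$. In this case:*

*(1) There is exactly one cheapest relaxed state with $\nu_Z\succeq\mu$. It is ordinary and is generated by a feedback strategy.*

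*(2) If $c(\mu)=0$, this strategy is null. If $c(\mu)>0$, it is the unique optimal strategy of (P1) for $z=c(\mu)$ and the utility $\mathcal U$ of Proposition 5.2, and it is given by (22). Moreover, when $c(\mu)>0$,*
$$c(\mu)=\max_{\mathcal U}\Big\{\int\mathcal U\,d\mu-W_{\mathcal U}(0,1)\Big\}. \tag{29}$$
*The maximum is over the $\mu$-integrable $\mathcal U$ for which (25) satisfies Assumption 2.4, and $W_{\mathcal U}$ is the corresponding dual function.*

**Proof.** Lemma 5.1 gives the feasibility criterion and the existence of a cheapest relaxed state. If $c(\mu)=0$, that state must be $Z\equiv0$.

Otherwise take $\mathcal U$ from Proposition 5.2. Every cheapest state $Z$ satisfies $J(Z)\ge\int\mathcal U\,d\mu$. By (26), no state of cost at most $c(\mu)$ does better. So $Z$ is optimal for (P1) at $z=c(\mu)\in(0,F)$, and Theorem 4.6-(1) applies.

For any $\mathcal U$ allowed in (29), the cheapest state gives $W_{\mathcal U}(0,1)\ge\int\mathcal U\,d\mu-c(\mu)$. By (26), equality holds for the multiplier of Proposition 5.2. □

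### 5.2 General preferences

Let $\mathcal P$ map laws on $[S,\infty)$ to $[-\infty,\infty)$. We call it *monotone* if $\nu\succeq\mu$ implies $\mathcal P(\nu)\ge\mathcal P(\mu)$. We call it *strictly monotone* if, in addition, a finite value $\mathcal P(\mu)$ strictly increases whenever $\mu$ is translated to the right.

**Theorem 5.4.** *Let Assumption 2.1 hold, and let $z>0$.*

*(1) For every relaxed state $Z$ of cost at most $z$, there is a feedback strategy starting from $z$ whose outcome dominates $\nu_Z$.*

*(2) If $\mathcal P$ is monotone and weakly upper semicontinuous on $\mathcal K_z$, then (P3) has an optimal feedback strategy. This strategy is optimal among all relaxed states.*

*(3) Suppose in addition that $\mathcal P$ is strictly monotone and not identically $-\infty$ on $\mathcal K_z$. Then every optimal relaxed state is generated by a feedback strategy. If $\mathcal P$ is also quasi-concave under mixtures, the optimal strategy is unique.*

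**Proof.** (1) Let $\mu:=\nu_Z$ and $S':=\min\operatorname{supp}\mu\ge S$. Since $p>0$, we have $Z(T)\ge S'-S$. So the supermartingale $Z':=Z-(S'-S)$ is nonnegative, and it is feasible for (P2) with guarantee $S'$.

Let $Z^*$ be the solution of that problem. Its cost satisfies $c\le z-(S'-S)$. For the guarantee $S$, the state $Z^*+z-c$ is generated by a feedback strategy starting from $z$. Its outcome dominates the translate of $\mu$ by $z-c-(S'-S)\ge0$.

(2) By Lemma 2.3, $\mathcal P$ attains its maximum on $\mathcal K_z$. Apply (1) to a maximizer.

(3) If $Z$ is optimal, strict monotonicity forces the translation in (1) to vanish. Then $Z'$ is cheapest, so $Z'=Z^*$ by Theorem 5.3.

Under quasi-concavity, choosing between two optimal strategies by an independent coin toss is again optimal. The resulting state must be a function of $B$ alone, so the two strategies coincide. □

**Example 5.5.** Consider the cumulative prospect theory criterion, which includes rank-dependent utility:
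$$\mathcal P(\nu)=\int_0^\infty w_+(\nu\{h\ge a\})\,da-\int_0^\infty w_-(\nu\{h<-a\})\,da .$$
Here $h$ is real-valued, nondecreasing and right-continuous, and $w_\pm$ are continuous and nondecreasing with $w_\pm(0)=0$. Suppose that $h(S+x)\le C(1+x^\alpha)$ and $w_+(q)\le Cq^\gamma$, where $0<\alpha<\gamma\le1$.

By Hölder's inequality, moments of each order $\kappa<1$ are bounded on $\mathcal K_z$. So the first integrand is at most $C\min(1,a^{-\gamma\kappa/\alpha})$, which is integrable for $\kappa$ close to $1$. The portmanteau theorem and Fatou's lemma show that $\mathcal P$ is upper semicontinuous on $\mathcal K_z$. Hence Theorem 5.4-(2) applies.

It still applies under any jointly attainable family of value-at-risk constraints $\nu[a_j,\infty)\ge q_j$. It suffices to set $\mathcal P=-\infty$ where they fail.

## 6 Conclusions and further research

With an independent lifetime as in Assumption 2.1, every affordable distribution has a unique cheapest dominating strategy. This strategy depends only on age and current wealth. A retiree with monotone preferences over distributions therefore gains nothing from randomization, from conditioning on past returns, or from short-selling. Dybvig's explicit price is replaced by the duality formula (29), and the linear dual equation by a semilinear one whose nonlinearity is the utility itself.

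Our proofs use constant market coefficients, and the perturbation in Lemma 4.1 requires that borrowing be allowed. We have not treated random coefficients, borrowing constraints, or an annuitization date chosen by the retiree. The numerical computation of the maximizer in (29) is also left open.

## References

[Aronson & Serrin, 1967] Aronson D.G., and Serrin J., *Local behavior of solutions of quasilinear parabolic equations*, Archive for Rational Mechanics and Analysis, **25**, 81–122, 1967.

[Barlow, 1982] Barlow M.T., *One dimensional stochastic differential equations with no strong solution*, Journal of the London Mathematical Society, **26**, 335–347, 1982.

[Bayraktar & Young, 2010] Bayraktar E., and Young V.R., *Optimal investment strategy to minimize occupation time*, Annals of Operations Research, **176**, 389–408, 2010.

[Bayraktar & Young, 2016] Bayraktar E., and Young V.R., *Optimally investing to reach a bequest goal*, Insurance: Mathematics and Economics, **70**, 1–10, 2016.

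[Bernard, Chen & Vanduffel, 2015] Bernard C., Chen J.S., and Vanduffel S., *Rationalizing investors' choices*, Journal of Mathematical Economics, **59**, 10–23, 2015.

[Bernard & Sturm, 2022] Bernard C., and Sturm S., *Cost-efficiency in incomplete markets*, arXiv:2206.12511, 2022.

[Blanchet-Scalliet, El Karoui, Jeanblanc & Martellini, 2008] Blanchet-Scalliet C., El Karoui N., Jeanblanc M., and Martellini L., *Optimal investment decisions when time-horizon is uncertain*, Journal of Mathematical Economics, **44**, 1100–1113, 2008.

[Bouchard & Pham, 2004] Bouchard B., and Pham H., *Wealth-path dependent utility maximization in incomplete markets*, Finance and Stochastics, **8**, 579–603, 2004.

[Cardaliaguet & Rainer, 2009] Cardaliaguet P., and Rainer C., *On a continuous-time game with incomplete information*, Mathematics of Operations Research, **34**, 769–794, 2009.

[Chau & Rásonyi, 2017] Chau H.N., and Rásonyi M., *Skorohod's representation theorem and optimal strategies for markets with frictions*, SIAM Journal on Control and Optimization, **55**, 3592–3608, 2017.

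[Dehm, Nguyen & Stadje, 2020] Dehm C., Nguyen T., and Stadje M., *Non-concave expected utility optimization with uncertain time horizon*, arXiv:2005.13831, 2020.

[Di Giacinto, Federico, Gozzi & Vigna, 2010] Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Constrained portfolio choices in the decumulation phase of a pension plan*, Carlo Alberto Notebooks, No. 155, 2010.

[Dybvig, 1988] Dybvig P.H., *Distributional analysis of portfolio choice*, Journal of Business, **61**, 369–393, 1988.

[Federico, Gassiat & Gozzi, 2015] Federico S., Gassiat P., and Gozzi F., *Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation*, Finance and Stochastics, **19**, 415–448, 2015.

[Fournier & Printems, 2010] Fournier N., and Printems J., *Absolute continuity for some one-dimensional processes*, Bernoulli, **16**, 343–360, 2010.

[He & Zhou, 2011] He X.D., and Zhou X.Y., *Portfolio choice via quantiles*, Mathematical Finance, **21**, 203–231, 2011.

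[Jin & Zhou, 2008] Jin H., and Zhou X.Y., *Behavioral portfolio selection in continuous time*, Mathematical Finance, **18**, 385–426, 2008.

[Krylov, 1980] Krylov N.V., *Controlled Diffusion Processes*, Springer, 1980.

[Le Gall, 1983] Le Gall J.-F., *Applications du temps local aux équations différentielles stochastiques unidimensionnelles*, Séminaire de Probabilités XVII, Lecture Notes in Mathematics, **986**, 15–31, 1983.

[Meyer & Zheng, 1984] Meyer P.-A., and Zheng W.A., *Tightness criteria for laws of semimartingales*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, **20**, 353–372, 1984.

[Mörters & Peres, 2010] Mörters P., and Peres Y., *Brownian Motion*, Cambridge University Press, 2010.

[Reichlin, 2013] Reichlin C., *Utility maximization with a given pricing measure when the utility is not necessarily concave*, Mathematics and Financial Economics, **7**, 531–556, 2013.

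[Yamada & Watanabe, 1971] Yamada T., and Watanabe S., *On the uniqueness of solutions of stochastic differential equations*, Journal of Mathematics of Kyoto University, **11**, 155–167, 1971.

## Appendix

### Proof of Lemma 2.3

We use Theorems 4 and 5 of [Meyer & Zheng, 1984]. They state that a sequence of càdlàg quasimartingales with uniformly bounded conditional variations and first moments has a subsequence whose finite-dimensional distributions converge to those of a càdlàg process, at all times in a set $I$ of full Lebesgue measure.

Apply this under the measures $Q^n$ to the pairs $(\tilde B^n,Z^n)$, where $\tilde B^n(t):=B^n(t)+\beta t$, both components being held constant after $T$. The limit $(\tilde B,Z)$, whose law we call $Q$, is constant on $[T,\infty)$. So we may assume that $T\in I$.

At times in $I$, the supermartingale inequalities for $Z^n\wedge K$ pass to the limit. So do the law of the increments of $\tilde B^n$ and their independence from the past. By right-continuity, these properties extend to all times and to the augmented joint filtration. Fatou's lemma gives $\mathbb E^QZ(t)\le z$ for all $t$. Letting $K\to\infty$ shows that $Z$ is a $Q$-supermartingale.

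Set $dP:=\exp(\beta\tilde B(T)-\beta^2T/2)\,dQ$ and $B(t):=\tilde B(t)-\beta t$. This defines a relaxed state of cost at most $z$. The densities $dP^n/dQ^n$ are the same continuous function of $\tilde B^n(T)$, and they are identically distributed. So convergence in law carries over to the measures $P^n$.

The compactness of $\mathcal K_z$ follows from (2). Its convexity follows by mixing states with an initial coin toss. □

### Proof of Proposition 4.7

[Barlow, 1982] constructs a continuous function $s$, bounded above and away from zero, for which
$$dZ=s(Z)\,d\tilde B \tag{30}$$
has two distinct solutions with the same initial point $z$ and the same Brownian motion. After scaling and translation, these solutions separate with positive probability before time $T$ and before leaving some compact subinterval of $(0,\infty)$.

Modify $s$ outside that interval so that it is continuous and positive on $(0,\infty)$, with $s(x)=2\beta x$ for small and for large $x$. Pathwise uniqueness on $[0,T]$ still fails. On the other hand, a time change shows that the solution is unique in law, and $\tilde B$ can be recovered from $Z$. A strong solution would therefore imply pathwise uniqueness. So (30) has no strong solution on $[0,T]$ starting from $z$.

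Define $U$ and $u$ by
$$U(0)=u(0)=0,\qquad U'(x):=\exp\Big(-\int_1^x\frac{\beta}{s(a)}\,da\Big),\qquad u:=-\tfrac12\beta sU' .$$
They have the stated regularity and growth. For an admissible strategy, $Q(\sup Z>a)\le z/a$. By Hölder's inequality, $\sup\sqrt Z$ is then $P$-integrable. Itô's formula and localization give
$$J(Z)=U(z)-\mathbb E\int_0^T\frac{\beta U'(Z)}{2s(Z)}\,\big(\theta-s(Z)\big)^2\,\mathbf 1_{\{Z>0\}}\,dt .$$

Take Lipschitz functions $s_n$ that converge uniformly to $s$ and agree with it outside a fixed compact subset of $(0,\infty)$. The strategies $\theta=s_n(Z)$ show that the supremum is $U(z)$. An admissible strategy attaining it would give a strong solution of (30) under $Q$, with $\tilde B(t)=B(t)+\beta t$. This is impossible. □
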